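# Exact Learning Rates of Online Quantile Regression with a Flexible Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how accurate stochastic gradient descent (SGD) with $\epsilon$-insensitive pinball losses and a Gaussian kernel can be when all its parameters are tuned in the best way. For Sobolev targets of index $r$ on $[0,1]^n$ and the standard noise condition, we answer this up to logarithmic factors. After $T$ samples, the best worst-case $L^2$ error is $T^{-r/(n+\max\{3r,4r-1\})}$ for uniform inputs and $T^{-r/(n+4r)}$ for inputs with a bounded density. Both rates improve the known rate of this algorithm, and both are polynomially slower than the minimax rate. The lower bounds cover every kernel variance and regularization parameter, all schedules of step sizes and insensitive parameters below a fixed constant, and the usual forms of averaging. The obstruction is a bias which the fluctuations of SGD leave in directions where the kernel is too weak to correct it.

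**Keywords** Quantile regression · Gaussian kernels · Online learning · Insensitive pinball loss · Lower bounds

## 1 Introduction

Let $X=[0,1]^n$ and let $\mathbf z=\{(x_t,y_t)\}_{t=1}^T$ be an independent sample from a distribution $\rho$ on $X\times[-1,1]$. For $0<\tau<1$, we want to learn the function $f_{\rho,\tau}$ whose value at $x$ is the $\tau$-quantile of $\rho(\cdot|x)$. We use the Gaussian kernel $K_\sigma(x,u)=\exp\{-|x-u|^2/(2\sigma^2)\}$, its reproducing kernel Hilbert space $(\mathscr H_\sigma,\|\cdot\|_\sigma)$ on $X$, and the insensitive pinball loss
$$\phi_\tau^\epsilon(u)=\max\{(1-\tau)(u-\epsilon),\,-\tau(u+\epsilon),\,0\}.$$

**Definition 1** Given $\sigma>0$ and $\lambda,\eta_t,\epsilon_t\ge0$, put $f_1=0$ and
$$f_{t+1}=(1-\eta_t\lambda)f_t-\eta_t\xi_tK_\sigma(x_t,\cdot),\qquad \xi_t=(\phi_\tau^{\epsilon_t})'_-(f_t(x_t)-y_t).\tag{1}$$
Given weights $p_t\ge0$ with sum one, the output is $f_{\mathbf z}=\sum_{t=1}^Tp_tf_{t+1}$. The choice $p_T=1$ gives the last iterate.

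Online learning with varying $\epsilon_t$ was analyzed by Hu, Xiang and Zhou [5]. A Gaussian of fixed variance approximates Sobolev functions poorly [10], which also slows gradient methods [8]. Wang, Hu and Yin [13] therefore let $\sigma$ depend on $T$. When the conditional densities are bounded, and bounded below near the quantile, their Theorem 24.2 gives the $L^2$ rate $T^{-r/(4n+10r)}$.

The minimax rate is $T^{-r/(n+2r)}$, and there are good reasons to blame the gap on the analysis. Batch quantile regression with one well-chosen Gaussian essentially attains the minimax rate [3]. For the least squares loss, averaging or a good step size schedule gives SGD optimal or nearly optimal rates [1, 4, 6]. For online additive quantile regression, the minimax rate has been obtained with a growing orthonormal basis [15].

We show that only part of the gap comes from the analysis, by determining the best exponent that (1) can achieve. The phenomenon closest to our lower bound is the stationary bias of finite-dimensional stochastic approximation with a constant step $\eta$. It has order $\eta$ for smooth dynamics [2] and $\sqrt\eta$ for nonsmooth dynamics [16]. In a fixed well-conditioned problem, decreasing the step removes that bias. With a Gaussian kernel, there is always a direction that accumulates the bias of the whole run and does not forget it.

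## 2 Main Results and Effects of Parameters

Write $\bar\tau=\min\{\tau,1-\tau\}$ and $\widehat f=\max\{-1,\min\{f,1\}\}$. Let $|f|_{H^r}=\|(-\Delta)^{r/2}f\|_{L^2(\mathbb R^n)}$, where $r>0$.

**Definition 2** The class $\mathscr P$ consists of the distributions $\rho$ with the following properties.

1. The marginal $\rho_X$ has a density bounded by $2$.
2. The function $f_{\rho,\tau}$ has an extension $\tilde f\in H^r(\mathbb R^n)$ with $|\tilde f|_{H^r}\le1$ and $\|\tilde f\|_\infty\le1$.
3. Each $\rho(\cdot|x)$ has a density which is at most $4$ everywhere and at least $\bar\tau/2$ within distance $1/4$ of $f_{\rho,\tau}(x)$.

The subclass with uniform $\rho_X$ is denoted by $\mathscr P_u$.

In the terminology of [13], which builds on [12], these distributions have a $\tau$-quantile of $\infty$-average type $1$ and are Lipschitz-$1$.

**Definition 3** Let $c_*>0$. A deterministic tuning $(\sigma,\lambda,\{\eta_t\},\{\epsilon_t\},\{p_t\})$ is *admissible* if $\eta_t\lambda\le1$ for all $t$,
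$$\eta_t,\epsilon_t\le\log T\ \text{ for }t\le\log T,\qquad \eta_t,\epsilon_t\le c_*\ \text{ for }t>\log T,$$
and the sums $R_t=\eta_1+\dots+\eta_t$ satisfy $\sum_tp_tR_t\ge R_T/\log T$.

The tuning may depend on $T,n,r,\tau$, and the schedules need not be monotone. The last condition holds for the last iterate and for averaging with weights proportional to $\eta_t$. It also holds for uniform and tail averaging when the steps are nonincreasing. The best performance of (1) on a class $\mathscr Q$ is
$$\mathscr R_T(\mathscr Q)=\inf_{\text{admissible tunings}}\ \sup_{\rho\in\mathscr Q}\ \mathbb E\|\widehat f_{\mathbf z}-f_{\rho,\tau}\|_{L^2_{\rho_X}}.$$
Our upper bounds are attained by the last iterate with
$$\sigma=T^{-1/N},\quad \eta_t=t^{-\alpha},\quad\epsilon_t=t^{-\beta},\quad\lambda=T^{\alpha-1}\log^2T,\qquad \beta\ge\alpha=\frac{2r}N.\tag{2}$$
We begin with uniform inputs.

**Theorem 1** *Let $N=n+\max\{3r,4r-1\}$. There are $c_*,C>0$, depending only on $n,r,\tau$, such that for all large $T$,*
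$$(\log T)^{-C}\,T^{-r/N}\le\mathscr R_T(\mathscr P_u)\le C(\log T)^2\,T^{-r/N}.$$

**Remark 1** The exponent changes form at $r=1$ because of the boundary of $X$. It never exceeds $1/4$. For $n=1$ it equals $1/4$ for every $r\ge1$, whereas the minimax exponent tends to $1/2$ as $r\to\infty$.

In the general case, the input density may be small on part of $X$.

**Theorem 2** *Let $N=n+4r$. With the same $c_*$, and a constant $C$ depending only on $n,r,\tau$, for all large $T$,*
$$(\log T)^{-C}\,T^{-r/N}\le\mathscr R_T(\mathscr P)\le C(\log T)\,T^{-r/N}.$$

This exponent is more than $5/2$ times that of [13]. The proofs also show that in both theorems the best worst-case excess generalization error is $T^{-2r/N}$, up to logarithms.

The proofs identify the effect of each parameter. Let $A\approx\min\{R_T,1/\lambda\}$ be the effective sum of the step sizes, and let $S=A\sigma^n$. Up to logarithms, a polynomially small worst-case error is at least each of the following quantities.

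| Lower bound | Source |
|---|---|
| $\sigma^r$ | approximation |
| $\sqrt{A/T}$ | bias left by the fluctuations of the iterates |
| $1/S$ | bias left by the initial error |
| a weighted mean of the $\epsilon_t$ | bias left by the insensitive zone |
| $\sqrt{\sigma/S}$ | the boundary of $X$ |
| $1/\sqrt S$ (on $\mathscr P$ only) | regions of low input density |

**Remark 2** The lower bounds are worst-case statements, and the hard distributions depend on $T$ and on the tuning. The main one has a constant target and conditional densities that jump at the quantile, as the noise conditions of [13] allow. We do not determine the exponent for smooth conditional densities or other noise types. Data-dependent tunings, and schedules that stay above $c_*$, are not covered.

## 3 Error Analysis and Proofs of Main Results

Put $\ell=\log T$ and let $T$ be large. The letters $c,C$ denote positive constants depending only on $n,r,\tau$. We write $u\preceq v$ if $u=O(\ell^Cv)$. A quantity is *negligible*, written $T^{-\infty}$, if it is uniformly $O(T^{-j})$ for every $j$.

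The symbols $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(X)$ with Lebesgue measure. Let $\Gamma_s$ be the density of $N(0,s^2I)$, and let $K=K_\sigma(\cdot,0)=(2\pi\sigma^2)^{n/2}\Gamma_\sigma$. The operator $LJ=K*(J1_X)$ is positive on $L^2(X)$, and $\langle LJ,f\rangle_\sigma=\langle J,f\rangle$ for $f\in\mathscr H_\sigma$.

Define
$$\mathscr E(f)=\int\phi^0_\tau(f(x)-y)\,d\rho,\qquad G_x(u)=\rho(y\le f_{\rho,\tau}(x)+u\,|\,x)-\tau,\qquad H(u)=\min\{u^2,|u|\}.$$
The conditional excess loss at error $u$ is $\int_0^uG_x$. Hence, for $\rho\in\mathscr P$,
$$\tfrac c2\|\widehat f-f_{\rho,\tau}\|^2_{L^2_{\rho_X}}\le c\int H(f-f_{\rho,\tau})\,d\rho_X\le\mathscr E(f)-\mathscr E(f_{\rho,\tau})\le4\|f-f_{\rho,\tau}\|_2^2.\tag{3}$$

**Effective step sizes.** With $p_0=0$, set
$$\Lambda_t=\sum_{j=t}^Tp_j\prod_{i=t+1}^j(1-\eta_i\lambda),\qquad a_t=\eta_t\Lambda_t,\qquad A=\sum_{t=1}^Ta_t,\qquad S=A\sigma^n.$$
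Then $f_{\mathbf z}=-\sum_ta_t\xi_tK(\cdot-x_t)$. Since $\Lambda_{t-1}=p_{t-1}+(1-\eta_t\lambda)\Lambda_t$, every sequence $\{V_t\}$ satisfies
$$\sum_{t=1}^T\Lambda_t\big(V_{t+1}-(1-\eta_t\lambda)V_t\big)=\sum_{t=1}^Tp_tV_{t+1}-\Lambda_0V_1.\tag{4}$$
In particular $\lambda A=1-\Lambda_0$.

Let $A_0=\min\{R_T,1/\lambda\}\le T$. The sum $\sum_{t\le j}\eta_t\prod_{i=t+1}^j(1-\eta_i\lambda)$ is at most $A_0$ and at least $\frac12\min\{R_j,1/\lambda\}\ge A_0R_j/(2R_T)$. Admissibility thus gives
$$\frac1{2\ell^3}\le\kappa A\le\frac1{\ell^2},\qquad\text{where }\kappa:=\frac1{A_0\ell^2}.\tag{5}$$
If $R_j-R_t>1/\kappa$, then $A_0=1/\lambda$. Therefore
$$R_j-R_t>1/\kappa\quad\Longrightarrow\quad\prod_{i=t+1}^j(1-\eta_i\lambda)\le e^{-\ell^2}.\tag{6}$$

**Test distributions.** Take a target satisfying condition 2 of Definition 2 and bounded by $1/4$, and a measurable $s:X\to[-1,1]$. Let $\rho_X$ be uniform and let
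$$G_x(u)=\bar\tau\big(u+\tfrac12s(x)|u|\big)\quad(|u|\le\tfrac14),\qquad G_x(-\tfrac12)=-\tau,\qquad G_x(\tfrac12)=1-\tau,\tag{7}$$
with linear interpolation in between. This defines a member of $\mathscr P_u$. Fix $b_0\in(0,1/4]$ such that the constants in $[0,b_0]$ are allowed targets.

We shall choose a small $b\in(0,b_0]$ depending only on $n,r,\tau$, and set $c_*=b^2$. The constants $c,C$ never depend on $b$, although those hidden in $\preceq$ and the threshold for $T$ may. Let $\rho^s$ be the distribution (7) with constant target $b$. Under $\rho^s$ we write $e_t=f_t-b$.

In all lemmas except Lemmas 1 and 8, we fix an admissible tuning and a number $\delta$ such that
$$\sup_{\rho\in\mathscr P_u}\mathbb E\|\widehat f_{\mathbf z}-f_{\rho,\tau}\|_2\le\delta\le T^{-2\gamma},\qquad 2\gamma=\frac r{n+5r}.\tag{8}$$
A tuning whose error exceeds $T^{-2\gamma}$ already satisfies the claimed lower bounds.

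### 3.1 Approximation Error

The first lemma splits an approximant into an interior part and a boundary part.

**Lemma 1** *Let $\sigma\ell\le1$ and $\rho\in\mathscr P$. There are $J$ with $\|J\|_\infty\le C\sigma^{-n}$ and $U$ with $\|U\|_\sigma^2\le C\ell\sigma^{1-n}$ such that*
$$\|LJ+U-f_{\rho,\tau}\|_2\le\sigma^r+T^{-\infty},\qquad\|LJ+U\|_\sigma^2\le C\sigma^{-n}.$$
*The constant function $1$ has such a representation with negligible error.*

*Proof* Choose an even Schwartz function $\Theta$ whose Fourier transform is compactly supported, takes values in $[0,1]$, and equals $1$ on the unit ball. Put $\Theta_\sigma=\sigma^{-n}\Theta(\cdot/\sigma)$. Plancherel's identity gives $\|\tilde f*\Theta_\sigma-\tilde f\|_2\le\sigma^r$, and $1*\Theta_\sigma=1$.

Since $\Theta$ is the convolution of $\Gamma_1$ with a Schwartz function, $\tilde f*\Theta_\sigma=K*J$ with $\|J\|_\infty\le C\sigma^{-n}$. Let $E=\{x:0<\operatorname{dist}(x,X)\le\sigma\ell\}$ and $U=K*(J1_E)$. Then $K*J=LJ+U+T^{-\infty}$ on $X$. For any bounded measurable set $F$,
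$$\|K*(J1_F)\|_\sigma^2\le\int_F\int_FK(x-u)J(x)J(u)\,dx\,du\le C\sigma^{-n}|F|.$$
Apply this with $F=E$ and $F=X\cup E$. ∎

Divide $X$ into $m^n$ equal cubes, called *cells*, where $m=\lceil1/\sigma\rceil$. Let $g^\sharp(x)$ be the supremum of $|g|$ over the cell containing $x$.

Call a real function $g$ *tame* if it has an entire extension with $|g(x+iy)|\le T^Ce^{|y|^2/\sigma^2}$. The iterates and the output are tame. By Cauchy's estimates, the Taylor polynomial $g_Q$ of degree $D=\lceil\ell^2\rceil$ at the center of a cell $Q$ satisfies
$$|g-g_Q|\le CT^Ce^{-D}=T^{-\infty}\tag{9}$$
on the complex ball of radius $(\sqrt n+1)\sigma$ about that center.

**Lemma 2** *We have $S\ge c$ and $\sigma^r\preceq\delta$. Consequently $\sigma^n\ge c/T$, $\sigma\le T^{-c}$, $\delta\ge T^{-C}$ and $\lambda,\kappa\le C\sigma^n$.*

*Proof* For the target $b_0$ we have $b_0-\delta\le\mathbb E\int_X|f_{\mathbf z}|\le CS$. Thus $S\ge c$ and $m\le CT$.

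Next take the target $f(x)=c(mD)^{-r}\sin(4\pi mDx^1)$, where $x^1$ is the first coordinate. Multiplication by a fixed smooth cutoff gives an allowed extension. A segment crossing a cell in the first direction contains $2D$ periods of $f$. On at least $D$ of them, the Taylor polynomial of $f_{\mathbf z}$ does not change sign. On half of each such period, its product with $f$ is nonpositive, and the same holds after projection onto $[-1,1]$.

By (9), $\delta\ge c(mD)^{-r}$. This forces $\sigma<1$, so $1/m\ge\sigma/2$ and $\sigma^r\preceq\delta$. The remaining claims follow from (8), $A\le T$ and $\lambda,\kappa\le1/A$. ∎

We shall localize at the scale $h=\sigma\ell^{5n+6}$, using the weights $\omega_z(x)=\exp\{-|x-z|^2/(2h^2)\}$ for $z\in\mathbb R^n$.

**Lemma 3** *Let $g$ be tame and $x\in X$. The following hold up to negligible additive errors.*

*(a) If $\zeta\in\mathbb C^n$ and $|\zeta|\le\sigma\ell^{-4}$, then $|g(x+\zeta)-g(x)|\le C\ell^4\sigma^{-1}|\zeta|g^\sharp(x)$. Also $|\partial_1^2g(x)|\le C\ell^8\sigma^{-2}g^\sharp(x)$.*

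*(b) In each cell $Q$, $|g|\ge g^\sharp/2$ on a set of volume at least $c\ell^{-4n}|Q|$. Hence $\|g^\sharp\|_2\preceq\|g\|_2$ and $\int_QH(g^\sharp)\le C\ell^{4n}\int_QH(g)$.*

*(c) Suppose $g=\Gamma_s*v$, where $s\in\{\sigma,\sigma/\sqrt2\}$ and $|v|$ has integral at most $T^C$ over every unit ball. Then*
$$|\Gamma_s*(\omega_zv)(x)-\omega_z(x)g(x)|\le C\ell^{-5n-1}g^\sharp(x)\,1_{\{|x-z|\le h\ell\}}.$$

*Proof* Markov's inequality states that $\sup_Q|\partial_iq|\le2mD^2\sup_Q|q|$ for polynomials $q$ of degree at most $D$. Applying it repeatedly to $g_Q$ and expanding about $x$ gives (a). For (b), take the points of $Q$ within distance $c\sigma\ell^{-4}$ of a maximum of $|g_Q|$.

In (c), both terms are negligible if $|x-z|>h\ell$. Otherwise write $\omega_z(u)=\mathbb Ee^{i\zeta\cdot(u-z)}$ with $\zeta\sim N(0,h^{-2}I)$. Completing the square gives
$$\Gamma_s*(e^{i\zeta\cdot}v)(x)=e^{i\zeta\cdot x}e^{-s^2|\zeta|^2/2}g(x+is^2\zeta).$$
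The left side is at most $T^C$ in modulus, so the event $|\zeta|>\ell/h$ contributes a negligible amount. For $|\zeta|\le\ell/h$, part (a) shows that the right side is within $C\ell^5(\sigma/h)g^\sharp(x)+T^{-\infty}$ of $e^{i\zeta\cdot x}g(x)$. ∎

The projection onto $[-1,1]$ cannot hide an error in a direction where $L$ is small.

**Lemma 4** *Under $\rho^s$, if $\|\varphi\|_2\le1$ and $\|L\varphi\|_2\le1/A$, then $\mathbb E|\langle f_{\mathbf z}-b,\varphi\rangle|\preceq\delta$.*

*Proof* Put $d=\|\widehat f_{\mathbf z}-b\|_2$. Call a cell *bad* if $f_{\mathbf z}^\sharp>1$ on it. By Lemma 3(b) and $b\le1/4$, the bad cells have total volume $\preceq d^2$. Let $E$ be their $h\ell$-neighborhood, and let $E'$ be the union of the cells within distance $h\ell$ of $E$. Then $|E|,|E'|\preceq d^2$.

The function $\vartheta=1_E*\Gamma_h$ takes values in $[0,1]$, and $1-\vartheta$ is negligible on bad cells. Hence
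$$|\langle f_{\mathbf z}-b,\varphi\rangle|\le d+|E|^{1/2}+\sum_ta_t|L(\vartheta\varphi)(x_t)|+T^{-\infty}.$$
Integrating Lemma 3(c) over $z\in E$ gives $|L(\vartheta\varphi)|\preceq(L\varphi)^\sharp1_{E'}+T^{-\infty}$ on $X$.

Since $a_t\le\ell$, each cell satisfies $\mathbb E\exp\{\ell^{-1}\sum_ta_t1_Q(x_t)\}\le e^{2S/\ell}$. Outside an event of negligible probability, all cells therefore satisfy $\sum_ta_t1_Q(x_t)\le2S+\ell^3\preceq S$. In that case, up to negligible errors, the sum in the display is
$$\preceq A\int_{E'}(L\varphi)^\sharp\preceq A|E'|^{1/2}\|L\varphi\|_2\preceq d.$$
Take expectations, using $|f_{\mathbf z}|\le T$ on the exceptional event. ∎

### 3.2 Insensitive Analysis

Under $\rho^s$, the mean of $\xi_t$ given the past and $x_t=x$ is
$$\psi_t(x)=(1-\tau)G_x(e_t(x)-\epsilon_t)+\tau G_x(e_t(x)+\epsilon_t).$$
It contains a term with the sign of $s(x)$, whatever the sign of the error.

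**Lemma 5** *Pointwise on $X$,*
$$|\psi_t|\le\min\{1,4(|e_t|+\epsilon_t)\},\qquad e_t\psi_t\ge cH(e_t)-C\epsilon_t^2,\tag{10}$$
*and there is $\Psi_t\ge c(|e_t|+\epsilon_t)$ such that*
$$\big|\psi_t-\bar\tau\big(e_t+(2\tau-1)\epsilon_t\big)-s\Psi_t\big|\le C\big(H(e_t)+\epsilon_t^2\big).\tag{11}$$
*Given the past and $x_t$, we have $|\xi_t|\ge\bar\tau$ with probability at least $1-8\epsilon_t$.*

*Proof* The first and last claims follow from the density bound $4$.

If $e_t\ge2\epsilon_t$, then $\psi_t\ge G_x(e_t/2)\ge c\min\{e_t,1\}$. The case $e_t\le-2\epsilon_t$ is symmetric. Otherwise $|e_t\psi_t|$ and $H(e_t)$ are both at most $C\epsilon_t^2$. This proves (10).

For every real $u$ we have $|G_x(u)-\bar\tau(u+\frac12s(x)|u|)|\le CH(u)$. Thus (11) holds with $\Psi_t=\frac{\bar\tau}2\{(1-\tau)|e_t-\epsilon_t|+\tau|e_t+\epsilon_t|\}$. ∎

### 3.3 One-Step Iteration

We bound the errors along the trajectory from above in a quadratic sense, and from below in $L^1$. Put
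$$W=b^2+\sigma^n\sum_ta_t(\eta_t+\epsilon_t^2).$$

**Lemma 6** *Under $\rho^s$,*
$$\sigma^n\sum_ta_t\,\mathbb E\int_XH(e_t)+\sum_tp_t\,\mathbb E\|e_{t+1}\|_2^2\le CW,\tag{12}$$
$$\sup_{x\in X}\ \sigma^n\sum_ta_t\,\mathbb EH(e_t(x))\preceq W.\tag{13}$$

*Proof* Let $k=(2\pi\sigma^2)^{n/4}\Gamma_{\sigma/\sqrt2}$. Then $k*k=K$, $\int k^2=1$ and $k(0)\int k=2^{n/2}$. We have $f_t=k*w_t$, where $w_1=0$ and
$$w_{t+1}=(1-\eta_t\lambda)w_t-\eta_t\xi_tk(\cdot-x_t).$$
By induction, $\lambda|w_t|\le k(0)$. Put $w_*=b(2\pi\sigma^2)^{-n/4}$ and $v_t=w_t-w_*$, so that $e_t=k*v_t$.

Fix $z$ and let $V_t=\mathbb E\int_{\mathbb R^n}\omega_zv_t^2$. Convexity gives $(v_t-\eta_t\lambda w_t)^2\le(1-\eta_t\lambda)v_t^2+\eta_t\lambda w_*^2$. Expanding the square of $v_{t+1}$, we obtain
$$V_{t+1}\le(1-\eta_t\lambda)V_t+Ch^n(\eta_t\lambda w_*^2+\eta_t^2)-2\eta_t\,\mathbb E\int_X\psi_t\cdot k*(\omega_zv_t).\tag{14}$$
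Here the cross term containing $\lambda w_t$ was bounded by $2\eta_t^2k(0)\int k\int\omega_z$.

By (10), $|\psi_t|e_t^\sharp\le C(H(e_t^\sharp)+\epsilon_t^2)$. Lemma 3(b, c) and (10) then show that the last integral in (14) is at least
$$c\int_X\omega_zH(e_t)-Ch^n\epsilon_t^2-C\ell^{-n-1}\int_{X\cap B(z,2h\ell)}H(e_t)-T^{-\infty}.$$
Let $M=\sup_z\sum_ta_t\mathbb E\int_{X\cap B(z,h)}H(e_t)$, which is finite. The ball $B(z,2h\ell)$ is covered by $C\ell^n$ balls of radius $h$. Sum (14) by means of (4), using $V_1\le Ch^nw_*^2$ and $\Lambda_0+\lambda A=1$. This gives
$$\sum_tp_tV_{t+1}+c\sum_ta_t\mathbb E\int_X\omega_zH(e_t)\le Ch^n\sigma^{-n}W+CM/\ell.$$
Taking the supremum over $z$ and absorbing the last term, we find that $M$ and $\sum_tp_tV_{t+1}$ are at most $Ch^n\sigma^{-n}W$.

Lemma 3(b) now yields (13). Covering $X$ by $Ch^{-n}$ balls yields the first part of (12). For the second part, the Cauchy–Schwarz inequality gives
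$$\|e_t\|_2^2\le C\sigma^n\int v_t^2\,(\Gamma_{\sigma/\sqrt2}*1_X)\le C\sigma^n\int v_t(u)^2e^{-|u|}\,du.$$
It remains to cover each unit cube of $\mathbb R^n$ by $Ch^{-n}$ balls. ∎

Let $\chi=1_{[1/4,3/4]^n}*\Gamma_h$. Its integral is $2^{-n}$, of which a negligible part lies outside $X$. For $0\le\nu\le\ell/\sigma$, put
$$\varphi_\nu(x)=\chi(x)\cos(\nu x^1),\qquad\kappa_\nu=(2\pi\sigma^2)^{n/2}e^{-\sigma^2\nu^2/2}.$$
These functions are approximate eigenfunctions of $L$:
$$|L\varphi_\nu-\kappa_\nu\varphi_\nu|\le C\ell^{-1}\kappa_\nu\chi+T^{-\infty}\quad\text{on }X.\tag{15}$$
Indeed, a shift of contour shows that $K*\varphi_\nu(x)$ is the real part of $\kappa_\nu e^{i\nu x^1}\mathbb E\chi(x+\zeta)$, where $\zeta=\sigma Z+i(\sigma^2\nu,0,\dots,0)$ and $Z$ is standard normal. If $|Z|\le\ell$ and $|x-z|\le h\ell$, then $\Gamma_h(x+\zeta-z)=\Gamma_h(x-z)(1+O(\sigma\ell^2/h))$. All other values of $Z$ and $z$ contribute negligibly.

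Define
$$\mu_t=\mathbb E\int_X\chi\,(|e_t|+\epsilon_t),\qquad P=\sigma^n\sum_ta_t\mu_t.$$
The next argument is a discrete analogue of Tanaka's formula.

**Lemma 7** *If $b$ is small enough, then under $\rho^s$,*
$$P\ge cb,\qquad W\le CbP,\qquad P\ge cS\sqrt{A/T}.$$

*Proof* For $0<\theta\le1$, let $H_\theta(u)=\sqrt{u^2+\theta^2}-\theta$. This function is convex and $1$-Lipschitz, and $0\le H_\theta(u)\le|u|$. If $|u|\le\theta$, then
$$H_\theta(u+v)-H_\theta(u)-H_\theta'(u)v\ge c\min\{v^2/\theta,|v|\}.$$
Fix $x\in X$. By Lemma 5, given the past, $|\xi_t|K(x-x_t)\ge c$ with probability at least $c\sigma^n(1-8\epsilon_t)_+$. Moreover,
$$1_{\{|e_t|\le\theta\}}(1-8\epsilon_t)_+\ge1-8\epsilon_t-|e_t|/\theta.$$
Using $\min\{\eta_t^2/\theta,\eta_t\}\ge\eta_t\min\{\eta_t,\theta^2\}/\theta$, we see that the conditional mean of $H_\theta(e_{t+1})-H_\theta(e_t)$ at $x$ is at least
$$\eta_t\Big\{c\sigma^n\theta^{-1}\min\{\eta_t,\theta^2\}-C\sigma^n(|e_t|+\epsilon_t)-L|\psi_t|-\lambda(b+|e_t|)\Big\}.$$
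Integrate against $\chi$, multiply by $\Lambda_t$, and sum. By (4) and (12), the expected increments add up to at most $C\sqrt W$. For the negative terms use (10), (15) with $\nu=0$, $\lambda\le C\sigma^n$ and $\lambda Ab\le\sqrt W$. We get
$$\sigma^n\theta^{-1}\sum_ta_t\min\{\eta_t,\theta^2\}\le C(P+\sqrt W).\tag{16}$$

Take $\theta=b$ and recall that $c_*=b^2$. The indices $t\le\ell$ contribute at most $2\sigma^n\ell^4=o(1)$ to $W$. Hence $W\le2b^2+Cb(P+\sqrt W)$, which implies $W\le Cb(P+b)$.

Next, $\mathbb E\langle f_{\mathbf z},\chi\rangle=-\sum_ta_t\mathbb E\langle\psi_t,L\chi\rangle\le CP+T^{-\infty}$. Since $|f_{\mathbf z}-\widehat f_{\mathbf z}|\le(f_{\mathbf z}-b)^2$, (8) and (12) show that the same expectation is at least $cb-\delta-CW$. Therefore
$$b\le CP+Cb^2+o(1).$$
For small $b$, this gives $P\ge cb$ and then $W\le CbP\le CP^2$.

Finally take $\theta^2=A/(2T)$. Since $a_t\le\eta_t$, the indices with $\eta_t\ge\theta^2$ carry at least half of $A$. So (16) gives $S\theta/2\le CP$. ∎

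### 3.4 Sample Error Estimates

For the upper estimate, we combine the one-step analysis of [14] with the last-iterate argument of [9]; see also [7].

**Lemma 8** *Let $F(f)=\mathscr E(f)+\frac\lambda2\|f\|_\sigma^2$, with minimizer $f_\lambda\in\mathscr H_\sigma$. For the parameters (2) with $\alpha<1$,*
$$\mathbb EF(f_{T+1})-F(f_\lambda)\le C\ell\,T^{-\alpha}.$$

*Proof* Run one extra step on an independent sample. Put $\eta=T^{-\alpha}$ and $\Delta_t=\mathbb EF(f_t)-F(f_\lambda)\ge0$. We have $\lambda\|f_t\|_\sigma\le1$ and $0\le\phi_\tau^0-\phi_\tau^{\epsilon_t}\le\epsilon_t\le\eta_t$. By convexity, every $f\in\mathscr H_\sigma$ determined by the first $t-1$ samples satisfies
$$\mathbb E\|f_{t+1}-f\|_\sigma^2\le(1-\eta_t\lambda)\mathbb E\|f_t-f\|_\sigma^2-2\eta_t\mathbb E[F(f_t)-F(f)]+6\eta_t^2.\tag{17}$$
Iterating from $\lceil T/4\rceil$ with $f=f_\lambda$ gives, for $T/2\le t\le T+1$,
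$$\mathbb E\|f_t-f_\lambda\|_\sigma^2\le C\lambda^{-2}e^{-c\ell^2}+C\eta/\lambda\le CT\eta^2.$$
Let $\bar\Delta_j$ be the mean of $\eta_t\Delta_t$ over the last $j$ indices $t\le T+1$. Summing (17) gives $\bar\Delta_{\lfloor T/2\rfloor}\le C\eta^2$.

For $j<T/2$, put $t_0=T+1-j$ and sum (17) over $t_0\le t\le T+1$ with $f=f_{t_0}$. As the steps decrease, $\bar\Delta_{j+1}\le\eta_{t_0}\Delta_{t_0}+C\eta^2$. Together with $j\bar\Delta_j=(j+1)\bar\Delta_{j+1}-\eta_{t_0}\Delta_{t_0}$, this yields $\bar\Delta_j\le\bar\Delta_{j+1}+C\eta^2/j$. Thus $\eta_{T+1}\Delta_{T+1}=\bar\Delta_1\le C\ell\eta^2$. ∎

The next lemma is the main step of the lower estimate. For a suitable $s$, the final error is at least the mean error $P/S$ of the whole trajectory, up to logarithms.

**Lemma 9** *If $b$ is small enough, then*
$$\frac1S+\sqrt{\frac AT}+\frac WS+\frac1A\sum_ta_t\epsilon_t\preceq\delta.\tag{18}$$

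*Proof* Choose $\nu$ so that $\kappa_\nu=\min\{\kappa,\sigma^nT^{-\gamma}\}$. Then $c\sqrt\ell\le\sigma\nu\le C\sqrt\ell$. Write $\varphi=\varphi_\nu$ and work under $\rho^s$ with $s=\operatorname{sign}\varphi$. The integral $\int_X\varphi$ is negligible, because $|\int_{\mathbb R^n}\varphi|\le e^{-h^2\nu^2/2}$.

*Step 1: the error cannot concentrate near the zeros of $\varphi$.* Let $g=\chi e_t$, and use $L^1(\mathbb R^n)$ norms in this step. Cauchy's formula on circles of radius $\sigma\sqrt j$ gives $\|\partial_1^jg\|_1\le2T(e\sqrt j/\sigma)^j$.

Stein's form of Kolmogorov's inequality [11] states that $\|q'\|_1\le C\|q\|_1^{1-1/j}\|q^{(j)}\|_1^{1/j}$ on $\mathbb R$, with an absolute constant. Apply it on lines with $j=\lceil\ell\rceil$ and use Hölder's inequality. This gives
$$\|\partial_1g\|_1\le C\sigma^{-1}\sqrt\ell\,(\|g\|_1+T^{-2})\le C\nu(\|g\|_1+T^{-2}).$$
On an interval $I$ of length $\pi/\nu$ in the first direction, $\sup_I|g|\le\frac\nu\pi\int_I|g|+\int_I|\partial_1g|$. The part of $I$ where $|\cos(\nu x^1)|\le\theta$ has length at most $\pi\theta/\nu$. So the integral of $|g|$ over $\{|\cos(\nu x^1)|\le\theta\}$ is at most $C\theta(\|g\|_1+T^{-2})$. Take $\theta$ to be a small constant. Since also $\int_X|\varphi|\ge c$, we obtain
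$$\mathbb E\int_X|\varphi|(|e_t|+\epsilon_t)\ge c\mu_t-CT^{-2}.\tag{19}$$

*Step 2: the bias accumulates.* Put $u_t=-\mathbb E\langle e_t,\varphi\rangle$ and $q_t=\mathbb E\int_X(H(e_t)+\epsilon_t^2)$. Then $u_1$ is negligible, and
$$u_{t+1}=(1-\eta_t\lambda)u_t+\eta_t\mathbb E\langle\psi_t,L\varphi\rangle+\eta_t\lambda b\int_X\varphi.$$
Apply (15), (11) and (19), noting that $s\varphi=|\varphi|$. The error from (15) is at most $C\kappa_\nu\mu_t/\ell+T^{-\infty}$ and can be absorbed. Hence
$$u_{t+1}\ge\big(1-\eta_t(\lambda+\bar\tau\kappa_\nu)\big)u_t+\eta_t\kappa_\nu\big(c\mu_t-Cq_t-CT^{-2}\big).$$
By Lemma 2, $\eta_i\lambda$ and $\eta_i\kappa$ are at most $1/2$. The ratio of $\prod_{i=t+1}^j(1-\eta_i(\lambda+\bar\tau\kappa_\nu))$ to $\prod_{i=t+1}^j(1-\eta_i\lambda)$ therefore lies in $[0,1]$, and it is at least $e^{-2}$ when $R_j-R_t\le1/\kappa$. The other pairs $(t,j)$ are negligible by (6). Iterating and averaging, we conclude from (12) and Lemma 7 that
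$$-\mathbb E\langle f_{\mathbf z}-b,\varphi\rangle\ge\kappa_\nu\sigma^{-n}\big(cP-CW-o(1)\big)\ge c\,\kappa_\nu\sigma^{-n}P,$$
provided $b$ is small enough. This fixes $b$.

*Step 3: conclusion.* By (5) and (15), Lemma 4 applies to $\varphi$. Thus $\kappa_\nu\sigma^{-n}P\preceq\delta$. If $\kappa_\nu=\sigma^nT^{-\gamma}$, then $P\ge cb$ gives $T^{-\gamma}\preceq\delta$, contradicting (8). So $\kappa_\nu=\kappa$, and (5) gives $P/S\preceq\delta$. Lemma 7 and the definition of $P$ now give (18). ∎

The left side of (18) depends only on the tuning, so we may use (18) under another distribution. This gives the boundary term.

**Lemma 10** *We have $\sigma/S\preceq\delta^2$.*

*Proof* Let $\Pi$ be the spectral projection of $L$ onto $[0,\kappa]$.

*Step 1: $\|\Pi1\|_2\preceq\delta$.* Work under $\rho^s$ with $s=0$. Put $F_t=\mathbb Ef_t$ and write $\mathbb E\psi_t=\bar\tau(F_t-b)+\mathcal N_t$. By (11), (13) and (18),
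$$\sup_X\sum_ta_t|\mathcal N_t|\preceq\sigma^{-n}W+\sum_ta_t\epsilon_t\preceq A\delta.$$
Solving the recursion $F_{t+1}=(1-\eta_t(\lambda+\bar\tau L))F_t+\eta_tL(\bar\tau b-\mathcal N_t)$ gives
$$\Pi\,\mathbb Ef_{\mathbf z}=\sum_{t\le j}p_j\eta_t\Big[\prod_{i=t+1}^j(1-\eta_i\lambda)\Big]M_{t,j}(L)\,L\,\Pi(\bar\tau b-\mathcal N_t),$$
where
$$M_{t,j}(u)=\prod_{i=t+1}^j\Big(1-\frac{\bar\tau\eta_iu}{1-\eta_i\lambda}\Big).$$
We have $0\le M_{t,j}\le1$ on $[0,\kappa]$, so by (6) we may discard the pairs with $R_j-R_t>1/\kappa$. For the other pairs, the coefficient of $(u/\kappa)^i$ in $M_{t,j}$ is at most $1/i!$ in absolute value. Expanding the terms containing $\mathcal N_t$ in these powers yields
$$\|\Pi\,\mathbb Ef_{\mathbf z}\|_2\le\kappa Ab\|\Pi1\|_2+e\kappa\Big\|\sum_ta_t|\mathcal N_t|\Big\|_2+T^{-\infty}\le\frac b2\|\Pi1\|_2+O(\ell^C\delta).$$
If $\Pi1\ne0$, Lemma 4 with $\varphi=\Pi1/\|\Pi1\|_2$ gives $b\|\Pi1\|_2\le\|\Pi\,\mathbb Ef_{\mathbf z}\|_2+O(\ell^C\delta)$. The claim follows.

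*Step 2: the cost of approximating $1$ up to the boundary.* Let $J_1=L^{-1}(I-\Pi)1$, and regard $\Phi=LJ_1$ as a tame function on $\mathbb R^n$. By Step 1, $\|\Phi-1\|_2\preceq\delta$.

Write $1=LJ+U+T^{-\infty}$ as in Lemma 1. The Mercer expansion gives $\|L^{-1}(I-\Pi)U\|_2\le\kappa^{-1/2}\|U\|_\sigma$. Therefore
$$\sigma^n\|J_1\|_2\preceq1+\sqrt{\sigma S}.$$
The Fourier transform of $K$ takes values in $[0,C\sigma^n]$. Plancherel's identity, followed by Lemma 3(a, b) applied to $\Phi-1$, gives
$$\int_{\mathbb R^n}(\partial_1\Phi)^2\le-C\sigma^n\langle J_1,\partial_1^2\Phi\rangle\preceq\sigma^{-2}\big(1+\sqrt{\sigma S}\big)\delta.$$
Since $\Phi$ is a superposition of Gaussians centered in $X$, it is negligible on the hyperplane $x^1=-\sigma\ell$. Integrating $\partial_1\Phi$ from that hyperplane to the layer $X_\sigma=\{x\in X:x^1\le\sigma\}$ gives
$$\int_{X_\sigma}\Phi^2\le C\sigma^2\ell\int_{\mathbb R^n}(\partial_1\Phi)^2+T^{-\infty}.$$
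Consequently
$$\sigma=|X_\sigma|\le2\int_{X_\sigma}\Phi^2+2\|\Phi-1\|_2^2\preceq\delta+\sqrt{\sigma S}\,\delta.$$
By (18), $\delta\preceq S\delta^2$. So $\sigma\preceq S\delta^2+\sqrt{\sigma\cdot S\delta^2}$, which implies $\sigma\preceq S\delta^2$. ∎

### 3.5 Bounding the Total Error

The tuning (2) is admissible for large $T$. It satisfies $T^{-\alpha}=\sigma^{2r}$ and $\bar\lambda:=\lambda\sigma^{-n}=\ell^2\sigma^{N-n-2r}$. Let $g=LJ+U$ be given by Lemma 1. Then Lemma 8 and (3) yield
$$\mathbb E\mathscr E(f_{T+1})-\mathscr E(f_{\rho,\tau})\le C\ell\sigma^{2r}+\frac\lambda2\,\mathbb E\big(\|g\|_\sigma^2-\|f_{T+1}\|_\sigma^2\big).\tag{20}$$

**Proof of Theorem 2** For $N=n+4r$ we have $\lambda\|g\|_\sigma^2\le C\bar\lambda=C\ell^2\sigma^{2r}$. The upper bound follows from (20) and (3).

For the lower bound, let $\delta$ be the worst-case error of an admissible tuning on $\mathscr P$. We may assume (8). Take the conditional distributions (7) with target $b_0$ and $s=0$. Let the input density be $c_1/S$ on $\{x^1\le1/2\}$ and $2-c_1/S$ elsewhere. For a small constant $c_1$, this distribution belongs to $\mathscr P$ by Lemma 2, and
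$$\mathbb E|f_{\mathbf z}(x)|\le A\int_XK(x-u)\,d\rho_X(u)\le Cc_1+T^{-\infty}\le b_0/2\qquad(x^1\le1/4).$$
Jensen's inequality gives $\delta^2\ge\|\mathbb E\widehat f_{\mathbf z}-b_0\|^2_{L^2_{\rho_X}}\ge c/S$. Combining this with Lemmas 2 and 9,
$$\frac1T=\frac AT\cdot\frac1S\cdot\sigma^n\preceq\delta^2\cdot\delta^2\cdot\delta^{n/r}.$$
Hence $T^{-r/(n+4r)}\preceq\delta$. ∎

**Proof of Theorem 1** Now $\bar\lambda=\ell^2\sigma^{\max\{r,2r-1\}}$. For every $f\in\mathscr H_\sigma$,
$$\tfrac12\big(\|g\|_\sigma^2-\|f\|_\sigma^2\big)=\langle g-f,LJ+U\rangle_\sigma-\tfrac12\|g-f\|_\sigma^2\le\langle J,g-f\rangle+\tfrac12\|U\|_\sigma^2.$$
The last term of (20) is therefore at most
$$C\bar\lambda\Big(\sigma^r+\sigma\ell+\mathbb E\int_X|f_{T+1}-f_{\rho,\tau}|\Big).$$
Since $\bar\lambda\to0$, we have $C\bar\lambda|u|\le\frac c2H(u)+C'\bar\lambda^2$ for all $u$, with $c$ as in (3). Because $\rho_X$ is uniform, the term containing $H$ can be absorbed into the left side of (20). Thus
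$$\mathbb E\mathscr E(f_{T+1})-\mathscr E(f_{\rho,\tau})\le C\big(\ell\sigma^{2r}+\bar\lambda^2+\ell\sigma\bar\lambda\big)\le C\ell^4\sigma^{2r},$$
and (3) gives the upper bound.

For the lower bound, let $\delta$ be the worst-case error of an admissible tuning on $\mathscr P_u$, and again assume (8). Lemmas 2, 9 and 10 give
$$\frac1T=\frac AT\cdot\frac1S\cdot\sigma^n\preceq\delta^{3+n/r},\qquad\frac1T=\frac AT\cdot\frac\sigma S\cdot\sigma^{n-1}\preceq\delta^{4+(n-1)/r}.$$
Together these say that $T^{-r/(n+\max\{3r,4r-1\})}\preceq\delta$. ∎
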